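# Optimal Exercise of American Perpetual Warrants on the Minimum of Several Geometric Random Walks: A Transition Between Three and Four Stocks

Claude

*Autonomous unpublished manuscript*

## Abstract

A perpetual American call on a stock that follows a geometric random walk has an exercise threshold exactly when the discounted growth factor of the stock is less than one. We determine how far this criterion of Vanderbei, Pınar and Bozkaya extends to the call on the minimum of $d$ such stocks. We allow any joint law under which all combinations of up and down moves are possible. The growth factor becomes the value $\rho$ of a convex program over the simplex. For $d\le3$ the exercise region is non-empty if and only if $\rho<1$. For every $d\ge4$ this is false: at $\rho=1$ an optimal exercise rule exists precisely when the minimizer has at least four positive weights.

We also bound the lowest exercise price as $\varepsilon=1-\rho$ decreases to zero. For a common step size and a nondegenerate program, its exact order is $1/\varepsilon$, $1/\sqrt\varepsilon$, $\ln(1/\varepsilon)$ or $1$, according as one, two, three or more weights are positive. For two positively weighted stocks whose logarithmic steps have a badly approximable ratio, its *logarithm* has exact order $\varepsilon^{-1/4}$. Finally, we find the threshold in closed form when $\rho<1$ for two stocks with a common step, neither of which has a threshold of its own.

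## 1 Introduction

Since a perpetual option never expires, its holder may find that waiting is better than exercising in every state of the world. The first question about such a contract is therefore whether it should ever be exercised.

Vanderbei, Pınar and Bozkaya [11] use linear programming duality to study this question for a stock that is multiplied in each period by $\varphi$ or $\varphi^{-1}$, with probabilities $p$ and $q$. They find that the call has an exercise threshold if and only if $\varphi<\xi_-$, where $\alpha$ is the discount factor and $\xi_-$ is the larger root of $\alpha(p\xi+q/\xi)=1$. An equivalent condition is
$$\alpha(p\varphi+q\varphi^{-1})<1. \tag{1}$$
Their threshold is the first attainable price at or above $S(\xi_--1)/(\xi_--\varphi)$, where $S$ is the strike.

The one-dimensional theory is well developed. Darling, Liggett and Taylor [3] treat the call for general random walks, and Lin and Yao [6] treat increasing log-concave rewards, including cases where no optimal rule exists.

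For several assets, Villeneuve [12] studies when the exercise region is non-empty in the Black–Scholes model with finite maturity. Rozkosz [8] treats perpetual options with convex pay-offs whose discounted expectation tends to zero. The contract closest to ours appears in Detemple, Feng and Tian [4], who study the American call on the minimum of two assets in continuous time. They discovered that part of the exercise region lies on the diagonal, and they describe the boundary by integral equations. We know of no earlier necessary and sufficient condition for exercise of the perpetual contract on an arbitrary number of stocks.

In this paper we give such a condition. The natural extension of (1) remains necessary and sufficient for two and three stocks, and stops being necessary at four (Theorem 4.1). We then give matching lower and upper bounds on the lowest exercise price near the critical discount factor, in two settings (Theorems 4.2 and 6.1). In some cases with two or three stocks we solve the problem exactly (Theorem 4.3).

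Our tools are classical. Dividing the pay-off by a positive martingale and changing the measure is the device of Beibel and Lerche [1]. The transition at four stocks comes from Pólya's recurrence dichotomy [7], applied to the relative prices under the new measure. The exact solutions apply the method of [3] to the prices observed at ties.

We assume throughout that:

1. Each stock follows a geometric random walk, and every combination of up and down moves has positive probability.
2. The discount factor satisfies $0<\alpha<1$, and the strike is positive.
3. As in [11], the transition law need not be risk neutral.

The last point matters. With two or more stocks, a risk-neutral law with non-negative dividends is always subcritical. That case is covered by Theorem 4.1 and, for two stocks with a common step and no dividends, by Theorem 4.3. The critical phenomena concern assets whose expected growth at least offsets the discounting.

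Section 2 collects background, and Section 3 presents the model. Section 4 contains the main analysis, and Section 5 gives examples. Section 6 treats unequal steps and other order statistics. Some hitting estimates are deferred to Appendix A.

## 2 Background

Let $J_t$ be a Markov chain on a countable set $E$, and let $f\ge0$ be a reward. Every quantity evaluated at a stopping time $\tau$ is taken to be zero on $\{\tau=\infty\}$.

**Definition 2.1.** The *value function* is $v(j)=\sup_\tau\mathbb E_j[\alpha^\tau f(J_\tau)]$. The *exercise region* is $OPT=\{j:v(j)=f(j)\}$, and $\tau^*$ is the first entrance time into $OPT$.

The following criterion is standard; see [9, Chapter 2].

**Theorem 2.1.** *Suppose that $v$ is finite.*

*(a) If $\mathbb E_j[\alpha^nv(J_n)]\to0$, then $\tau^*$ is optimal from $j$.*

*(b) If $\tau$ is optimal from $j$, then $\tau\ge\tau^*$ and $\mathbb E_j[\alpha^nv(J_n);\tau>n]\to0$.*

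*Proof.* The Bellman equation gives
$$v(j)\ge\mathbb E_j[\alpha^\tau v(J_\tau);\tau\le n]+\mathbb E_j[\alpha^nv(J_n);\tau>n],$$
with equality for $\tau=\tau^*$. Let $n\to\infty$ and use $v\ge f$. □

We write $|\cdot|$ for the maximum norm. The letters $c,C$ denote positive constants that may change from line to line but do not depend on time or on $\alpha$. The notation $y\asymp z$ means $cz\le y\le Cz$.

**Theorem 2.2.** *Let $J_t$ be a random walk from $0$ whose step law is strictly positive on $\{-1,1\}^d$ and has mean $\bar\sigma$. For $t\ge1$,*
$$\mathbb P(J_t=z)\le Ct^{-d/2}\exp(-c|z-t\bar\sigma|^2/t). \tag{2}$$
*For each fixed $R$ and all large $t$,*
$$\mathbb P(J_t=z)\ge ct^{-d/2} \tag{3}$$
*whenever $|z-t\bar\sigma|\le R\sqrt t$ and all coordinates of $z$ have the parity of $t$.*

*Proof.* The lattice local limit theorem [2, §22], applied to the vector counting upward moves, gives (3) and the uniform bound $Ct^{-d/2}$. If $J_t=z$, one of the two halves of the path deviates from its mean by at least $|z-t\bar\sigma|/2$. Apply Hoeffding's inequality to that half and the uniform bound to the other to get (2). □

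## 3 A Geometric Random Walk Model for Several Stocks

Fix $X_0>0$ and $\varphi_1,\dots,\varphi_d>1$, and put $a_i=\ln\varphi_i$. Let $E$ be the set of $j\in\mathbb Z^d$ whose coordinates all have the same parity. The walk $J_t$ on $E$ takes independent steps $\sigma\in\{-1,1\}^d$ with probabilities $p(\sigma)>0$. The stock prices, the lowest price and the pay-off are
$$x_i(j)=X_0\varphi_i^{\,j_i},\qquad x(j)=\min_ix_i(j),\qquad f(j)=(x(j)-S)_+ .$$
Each stock on its own follows the model of [11]. Since all stocks can rise together, $v>0$ everywhere. In particular, $v=x-S$ on $OPT$.

Consider the program
$$\min\ M(\theta)=\sum_\sigma p(\sigma)\prod_i\varphi_i^{\theta_i\sigma_i}\quad\text{subject to}\quad\theta\ge0,\ \ \sum_i\theta_i=1. \tag{P}$$
The function $\ln M$ is strictly convex, so (P) has a unique solution $w$. It does not depend on $\alpha$ or $S$.

**Definition 3.1.** The *active stocks* are those in $K=\{i:w_i>0\}$. We put $k=|K|$ and $w_0=\min_{i\in K}w_i$. The *discounted growth factor* is $\rho=\alpha M(w)$.

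For $d=1$, $\rho$ is the left side of (1). Define
$$h(j)=\prod_ix_i(j)^{w_i},\qquad u(j)=\frac{x(j)}{h(j)}\in(0,1].$$
Let $\mathbb Q$ be the law of the walk with step probabilities $p(\sigma)\prod_i\varphi_i^{w_i\sigma_i}/M(w)$. Summing over finite paths shows that, for $g\ge0$ and any stopping time,
$$\mathbb E_j[\alpha^\tau g(J_\tau)]=h(j)\,\mathbb E_j^{\mathbb Q}[\rho^\tau(g/h)(J_\tau)]. \tag{4}$$
Since $x-S\le f\le x$, this has two consequences:
$$v(j)\ge h(j)\,\mathbb E_j^{\mathbb Q}[\rho^\tau u(J_\tau)]-\alpha S\qquad\text{for every }\tau\ge1, \tag{5}$$
$$\sup_{\tau\ge1}\mathbb E_j^{\mathbb Q}[\rho^\tau u(J_\tau)]\le u(j)-\frac S{h(j)}\quad\Longrightarrow\quad j\in OPT. \tag{6}$$

The drift of $\ln x_i(J_t)$ under $\mathbb Q$ is $\mu_i=\partial_i\ln M(w)$. The optimality conditions for (P) give a number $m$ such that
$$\mu_i=m\quad(i\in K),\qquad\mu_i\ge m\quad(i\notin K). \tag{7}$$
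We call (P) *nondegenerate* if the inequalities in (7) are strict. This is automatic when $k=d$.

By convexity, $0=\ln M(0)\ge\ln M(w)-w\cdot\mu$, so $m\ge\ln M(w)$. Thus $m>0$ whenever $M(w)>1$, and in particular whenever $\rho\ge1$. When $M(w)>1$, we call $\alpha_c=1/M(w)$ the *critical discount factor*.

## 4 Pricing and Optimal Exercise

### 4.1 Existence of an Optimal Rule

By (7), the relative log-prices of the active stocks perform a driftless walk in dimension $k-1$ under $\mathbb Q$. The ratio $u$ is close to one only when these stocks are nearly tied. We first estimate how often that happens. For $b\ge0$ let
$$W_b=\{j:|a_ij_i-a_lj_l|\le b\ \text{ for all }i,l\in K\}.$$
Since $\ln u(j)=-\sum_iw_i(a_ij_i-\min_la_lj_l)$, the set $\{u\ge\gamma\}$ is contained in $W_b$ for $b=-(\ln\gamma)/w_0$.

**Lemma 4.1.** *(a) For fixed $b$ and all $t\ge1$, $\sup_j\mathbb Q_j(J_t\in W_b)\le Ct^{-(k-1)/2}$.*

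*(b) For fixed $j$ and $\gamma\in(0,1)$, we have $\mathbb Q_j(u(J_t)\ge\gamma)\ge ct^{-(k-1)/2}$ for all large $t\equiv j_1\pmod 2$. If the $\varphi_i$ are equal, this also holds for $\gamma=1$.*

*Proof.* (a) Once one active coordinate of a point of $W_b$ is given, there are boundedly many choices for the other active coordinates. Apply (2) to the $k$-dimensional walk of active coordinates and sum over the given coordinate. The result is at most $Ct^{-k/2}\sqrt t$.

(b) Put $\eta=-(\ln\gamma)/2$. Call $s\in\mathbb R$ *good* if it lies within $\eta$ of $2a_i\mathbb Z$ for every $i\in K$. The image of $\mathbb R$ in the torus $\prod_{i\in K}\mathbb R/2a_i\mathbb Z$ is covered by finitely many $\eta$-balls centered at the images of numbers $s_1,\dots,s_N$. For any $s$, therefore, some $s-s_n$ is good. So every interval of a certain fixed length contains a good number. When the $a_i$ are equal, this is clear even for $\eta=0$.

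Choose at least $c\sqrt t$ good numbers in $[tm-\sqrt t,\,tm]$, more than $2\eta$ apart. For each such $s$, consider the vectors $z$ with even coordinates satisfying
$$|a_iz_i-s|\le\eta\quad(i\in K),\qquad t\mu_i\le a_iz_i\le t\mu_i+\sqrt t\quad(i\notin K).$$
This gives at least $ct^{(1+d-k)/2}$ distinct vectors. By (7), each has $\ln u(z)\ge-2\eta$ and lies within $O(\sqrt t)$ of the mean of $J_t$. Now apply (3). □

**Lemma 4.2.** *Fix $j\in E$. If $k\ge4$, then $u(J_t)\to0$, $\mathbb Q_j$-almost surely. If $k\le3$ and $\gamma$ is as in Lemma 4.1(b), then $u(J_t)\ge\gamma$ infinitely often, $\mathbb Q_j$-almost surely.*

*Proof.* For $k\ge4$, use Lemma 4.1(a) and the Borel–Cantelli lemma.

For $k\le3$ we use the second moment argument of [5]. Let $N_n$ count the times $1\le t\le n$ with $u(J_t)\ge\gamma$. Put $g_n=\sum_{t=1}^nt^{-(k-1)/2}$, which tends to infinity. Lemma 4.1 and the Markov property give $\mathbb E^{\mathbb Q}_jN_n\ge cg_n$ and $\mathbb E^{\mathbb Q}_jN_n^2\le Cg_n^2$ for large $n$. By the Paley–Zygmund inequality, $N_n\to\infty$ with positive probability. This event is invariant under finite permutations of the steps, so it has probability one by the Hewitt–Savage law. □

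**Theorem 4.1.** *Exactly one of the following cases holds.*

*(i) If $\rho>1$, then $v\equiv\infty$.*

*(ii) If $\rho=1$ and $k\le3$, then $v=h$ for every strike, $OPT$ is empty, and no stopping time is optimal from any state.*

*(iii) If $\rho<1$, or if $\rho=1$ and $k\ge4$, then $v$ is finite, $OPT$ is non-empty, and $\tau^*$ is optimal from every state.*

*Proof.* Note that $f/h=(u-S/h)_+<1$. Also, $\ln h(J_t)$ is a random walk with drift $m$ under $\mathbb Q$.

(i) Here $m>0$, so $\mathbb Q_j(h(J_t)<4S)$ decays exponentially. On $\{u\ge1/2,\ h\ge4S\}$ we have $f/h\ge1/4$. Stopping at a large fixed time $t$ of suitable parity gives, by (4) and Lemma 4.1(b),
$$v(j)\ge c\rho^tt^{-(k-1)/2}.$$
The right side is unbounded.

(ii) By (4), every stopping time earns strictly less than $h(j)$. Fix $\gamma\in(0,1)$. Since $h(J_t)\to\infty$ under $\mathbb Q_j$, Lemma 4.2 shows that the first time at which $f/h\ge\gamma$ is $\mathbb Q_j$-almost surely finite. Stopping then earns at least $\gamma h(j)$. Hence $v=h>f$, and the supremum is not attained.

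(iii) By (4), $v(j)\le h(j)\,\mathbb E_j^{\mathbb Q}\sup_t\rho^tu(J_t)\le h(j)$. The Markov property now gives
$$\mathbb E_j[\alpha^nv(J_n)]\le h(j)\,\mathbb E_j^{\mathbb Q}\Big[\sup_{t\ge n}\rho^tu(J_t)\Big]\longrightarrow0. \tag{8}$$
For $\rho=1$ the limit follows from Lemma 4.2 and bounded convergence. Thus $\tau^*$ is optimal by Theorem 2.1. Since $v>0$, it is finite with positive probability, so $OPT\ne\emptyset$. □

For $d\le3$, then, the exercise region is non-empty exactly when $\rho<1$.

For any $d\ge4$, take independent identical stocks with upward probability at least $1/2$. Symmetry and uniqueness give $w_i=1/d$, so $k=d$. Jensen's inequality gives $M(w)>1$. At $\alpha=\alpha_c$ we have $\rho=1$, and yet an optimal rule exists. So the criterion of [11] extends to three stocks and no further.

### 4.2 Bounds on the Critical Threshold

For the rest of Section 4 we make the following assumption.

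**Assumption 1.** All the $\varphi_i$ equal one number $\varphi$.

The analogue of the threshold in [11] is the *lowest exercise price*
$$x^*=\inf\{x(j):j\in OPT\}.$$
Let $D=\{u=1\}$. This is the set of states in which all active stocks tie for the lowest price. Outside $D$ we have $u\le\kappa$, where $\kappa=\varphi^{-2w_0}<1$. Put
$$T=\inf\{t\ge1:J_t-J_0\in D\},\qquad r=\mathbb E^{\mathbb Q}[\rho^T].$$
Write $\mathbf 1=(1,\dots,1)$.

**Lemma 4.3.** *Suppose that $\rho\le1$ and $r<1$. Then every state $n\mathbf 1$ with price at least $S/((1-\kappa)(1-r))$ belongs to $OPT$, and*
$$\frac{(1-\alpha)S}{1-r}\le x^*\le\frac{\varphi S}{(1-\kappa)(1-r)}.$$

*Proof.* Between times $0$ and $T$, all active prices are multiplied by one factor, and the other prices by at least that factor. Hence $u(J_T)\ge u(J_0)$. For $j\in OPT$, inequality (5) gives $x(j)-S\ge r\,x(j)-\alpha S$. This is the lower bound.

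Now start from $n\mathbf 1$. For $1\le t<T$ we have $u(J_t)\le\kappa$. Therefore
$$\sup_{t\ge1}\rho^tu(J_t)\le\kappa+(1-\kappa)\rho^T.$$
The right side has mean $1-(1-\kappa)(1-r)$, so (6) gives the first assertion. The upper bound follows because consecutive diagonal prices differ by the factor $\varphi$. □

**Theorem 4.2.** *Under Assumption 1, suppose that $M(w)>1$ and that (P) is nondegenerate. As $\alpha\uparrow\alpha_c$, with $\varepsilon=1-\rho$,*
$$x^*\asymp\begin{cases}1/\varepsilon&k=1,\\ 1/\sqrt\varepsilon&k=2,\\ \ln(1/\varepsilon)&k=3,\\ 1&k\ge4.\end{cases}$$

*Proof.* Start from $0$. Let $0=R_0<R_1<\cdots$ be the times at which the active stocks tie with one another, and put
$$G=\sum_{t\ge0}\rho^t\,\mathbb Q_0(J_t\in W_0)=\frac1{1-\mathbb E^{\mathbb Q}[\rho^{R_1}]}. \tag{9}$$
Lemma 4.1 gives $G\asymp\sum_{t\ge1}\rho^tt^{-(k-1)/2}$, which has the four orders listed. By Lemma 4.3, it suffices to show that $1-r\asymp1/G$.

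Since $T\ge R_1$, we have $1/G\le1-r\le1$. This settles the case $k\ge4$.

For $k\le3$, all the $R_n$ are finite by Lemma 4.2, and $T=R_N$ for a random index $N$. Fix an active stock. Let $\Lambda$ be the last time at which some inactive stock is below it, or $0$ if there is no such time. Nondegeneracy and Hoeffding's inequality give $\mathbb E^{\mathbb Q}\Lambda<\infty$. As $R_n\ge n$, we have $N\le\Lambda+1$. Moreover,
$$1-\rho^T\le\sum_{n=1}^N\big(1-\rho^{R_n-R_{n-1}}\big). \tag{10}$$
The event $\{N\ge n\}$ is determined by time $R_{n-1}$. Taking expectations therefore gives $1-r\le\mathbb E^{\mathbb Q}[N]/G$, and $\mathbb E^{\mathbb Q}N$ does not depend on $\alpha$. □

### 4.3 Exact Solutions for Two and Three Stocks

When $k=d$, the set $D$ is the diagonal. The following lemma gives two situations in which exercise occurs only there.

**Lemma 4.4.** *Let $\rho<1$, and suppose that one of the following holds.*

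*(a) $d=2$, and (1) fails for each of the two stocks.*

*(b) $k=d\le3$, $M(w)>1$, and $\alpha$ is sufficiently close to $\alpha_c$.*

*Then $k=d$ and $OPT\subset D$.*

*Proof.* It suffices to show that $v(j)\ge x(j)-\alpha S$ off the diagonal.

(a) We have $\alpha M\ge1>\rho$ at both vertices of the simplex, so $k=2$. Suppose that $j_1<j_2$. Then $j_1\le j_2-2$, so the first stock still attains the minimum after one step. Waiting one period earns at least $\alpha\mathbb E_jx_1(J_1)-\alpha S\ge x(j)-\alpha S$. The case $j_2<j_1$ is symmetric.

(b) Let $e_i$ be the $i$th unit vector, and let $\tau_i$ be the first time at which $J_t-J_0\in-2e_i+\mathbb Z\mathbf 1$. By Lemma 4.2, applied from the state $2e_i$, this time is $\mathbb Q$-almost surely finite. Hence, for $\alpha$ near $\alpha_c$,
$$\beta_i:=\mathbb E^{\mathbb Q}[\rho^{\tau_i}]\ge\varphi^{-2w_i}\qquad\text{for all }i.$$
Write $j\notin D$ as $(\min_lj_l)\mathbf 1+2\sum_in_ie_i$. Wait successively for $n_i$ displacements of type $i$, for each $i$. This reaches $D$ at a time $\tau\ge1$ with
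$$\mathbb E_j^{\mathbb Q}[\rho^\tau]=\prod_i\beta_i^{n_i}\ge\prod_i\varphi^{-2w_in_i}=u(j).$$
Now apply (5). □

Let $\nu(\ell)=\mathbb E_0[\alpha^T;J_T=\ell\mathbf 1]$. This is the discounted law of the move between consecutive ties, and its total mass is at most $\alpha$. Consider the walk on $\mathbb Z$ that starts at $0$, takes the step $\ell$ with probability $\nu(\ell)$, and is killed with the remaining probability. Let $H\ge0$ be its maximum. Spitzer's identity [10] states that
$$\mathbb E z^H=\exp\sum_{\ell>0}\lambda_\ell(z^\ell-1),\qquad\lambda_\ell=\sum_{n\ge1}\frac{\nu^{*n}(\ell)}n. \tag{11}$$
As an identity of power series with non-negative coefficients, it holds for all $z>0$. By (4), $\sum_\ell\nu(\ell)\varphi^\ell=r\le\rho$. So if $\rho<1$, then $\sum_\ell\lambda_\ell\varphi^\ell=-\ln(1-r)$, and $A=\mathbb E\varphi^H$ is finite.

**Theorem 4.3.** *Under Assumption 1 and the hypotheses of Lemma 4.4,*
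$$OPT=\{n\mathbf 1:X_0\varphi^n\ge AS\},\qquad v(n\mathbf 1)=\mathbb E\big(X_0\varphi^{n+H}/A-S\big)_+ .$$
*If $d=2$, let $\xi_1$ and $\xi_2$ be the roots greater than one of the two equations*
$$\alpha\big(p_{++}\xi+p_{--}\xi^{-1}\pm2\sqrt{p_{+-}p_{-+}}\big)=1,$$
*where $p_{\pm\pm}$ are the four step probabilities. Then*
$$A=\sqrt{\frac{\xi_1-1}{\xi_1-\varphi}\cdot\frac{\xi_2-1}{\xi_2-\varphi}}. \tag{12}$$

*Proof.* The time $\tau^*$ is optimal and $OPT\subset D$. So $v(n\mathbf 1)$ is the value of stopping the killed walk, started at $n$, with reward $(X_0\varphi^{n'}-S)_+$ at level $n'$. We solve this problem by the argument of [3]. Let $V(n)$ be the proposed value.

Jensen's inequality gives $V(n)\ge(X_0\varphi^n-S)_+$. Equality holds if $X_0\varphi^n\ge AS$. Otherwise the inequality is strict, because $H$ is unbounded and vanishes with positive probability.

If the first step is $\ell$, then $H$ is at least $\ell$ plus an independent copy of $H$. Hence $V(n)\ge\sum_\ell\nu(\ell)V(n+\ell)$. So $V$ is an excessive majorant of the reward and bounds the value from above.

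Now stop at the first level $n'$ with $X_0\varphi^{n'}\ge AS$. If no such level is reached, the integrand defining $V(n)$ vanishes. If one is reached, $n+H$ equals $n'$ plus an independent copy of $H$, so the integrand has conditional mean $X_0\varphi^{n'}-S$. This rule therefore earns $V(n)$, which proves the first assertion.

For $d=2$, put $s=\sqrt{p_{+-}p_{-+}}$ and $B(z)=1-\alpha(p_{++}z+p_{--}/z)$. A path from $0$ ends in a tie exactly when it has equally many steps of the two mixed types. For $z$ near $1$, this gives
$$\frac1{1-\sum_\ell\nu(\ell)z^\ell}=\sum_{n\ge0}\binom{2n}n\frac{(\alpha s)^{2n}}{B(z)^{2n+1}}=\big[(B(z)-2\alpha s)(B(z)+2\alpha s)\big]^{-1/2}.$$
Each factor is at least $1-\alpha$ at $z=1$. Each is therefore a positive multiple of $(1-z/\xi_i)(1-\zeta_i/z)$, with $0<\zeta_i<1<\xi_i$. Taking logarithms and comparing Laurent coefficients gives
$$\lambda_\ell=\frac{\xi_1^{-\ell}+\xi_2^{-\ell}}{2\ell}\qquad(\ell>0).$$
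Since $A$ is finite, both $\xi_i$ exceed $\varphi$. Substituting in (11) gives (12). □

Thus the two-stock threshold $AS$ is the geometric mean of two one-stock thresholds of the form found in [11].

## 5 Numerical Illustrations

We take independent identical stocks and the parameters $X_0=10$, $S=12$, $\varphi=1.01$ of [11].

First let $\alpha=0.999$ and $p=0.548$. For one stock $\rho\approx1.0000038$, so the call has infinite value. (This shows that the auxiliary condition $\alpha\varphi p<1$ in [11] does not by itself ensure finiteness. The main theorem there assumes the stronger condition (1).)

For two stocks $\rho\approx0.999979$, and Theorem 4.3 applies with
$$\xi_1\approx1.0102076,\qquad\xi_2\approx4.8424,\qquad AS\approx84.26.$$
The holder exercises at the first tie at level $n\ge215$, that is, at a common price of about $84.94$ or more.

Next let $p=0.54$, and take the critical discount factor $\alpha_c=(p\varphi^{1/d}+q\varphi^{-1/d})^{-d}$.

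- For $d=3$, $\alpha_c\approx0.999188$. The option is worth $(x_1x_2x_3)^{1/3}$, and exercise is never optimal.
- For $d=4$, $\alpha_c\approx0.999192$. Exercise is optimal at every four-way tie with price above $1300\,S$.

To check the last, deliberately crude, bound, note that under $\mathbb Q$ the stocks are independent with upward probability $\tilde p\approx0.5412$. Fourier inversion bounds each binomial probability at time $t$ by $\sqrt{\pi/(8t\tilde p(1-\tilde p))}$. A four-way tie thus has probability at most $2t^{-3/2}$, and (9) gives $G<6.3$. Here $1-r=1/G$ and $\kappa=\varphi^{-1/2}$, so Lemma 4.3 gives the claim.

## 6 The Cases of Unequal Steps and of Other Order Statistics

### 6.1 Unequal Steps

Theorem 4.1 does not need Assumption 1. We now show that Theorem 4.2 fails badly without it. Let $d=k=2$ and $M(w)>1$. Suppose that $a_1/a_2$ is *badly approximable*, meaning that
$$|a_1n_1-a_2n_2|\ge c/|n|\qquad\text{for all }n\in\mathbb Z^2\setminus\{0\}. \tag{13}$$
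Two independent stocks with $p=1/2$ and $a_1=\sqrt2\,a_2$ satisfy all these conditions.

Put $U(j)=a_1j_1-a_2j_2$, so that $e^{-|U|}\le u\le e^{-w_0|U|}$. Accepting a near-tie with $|U|\le\delta$ loses a fraction of order $\delta$ of the pay-off, while waiting for one costs a fraction of order $\sqrt\varepsilon/\delta$. The next lemma, proved in Appendix A, makes this balance precise.

**Lemma 6.1.** *Let $\delta=\varepsilon^{1/4}$ be small, where $\varepsilon=1-\rho>0$.*

*(a) From every $j$ there is a stopping time $\tau\ge1$ with $\mathbb E_j^{\mathbb Q}[\rho^\tau u(J_\tau)]\ge\exp(-C\delta-C\delta^2|U(j)|)$.*

*(b) There is a constant $c_*\in(0,1)$ such that $\mathbb E_j^{\mathbb Q}[\rho^\tau u(J_\tau)]\le1-c_*\delta$ whenever $|U(j)|\le\delta$ and $\tau\ge1$.*

*The constants do not depend on $j$.*

**Theorem 6.1.** *Suppose that $d=k=2$, $M(w)>1$ and (13) holds. Then $\ln x^*\asymp\varepsilon^{-1/4}$ as $\alpha\uparrow\alpha_c$.*

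*Proof.* Let $j\in OPT$. By (5) and Lemma 6.1(a),
$$e^{-w_0|U(j)|}-\frac{(1-\alpha)S}{h(j)}\ge\exp\big(-C\delta-C\delta^2|U(j)|\big).$$
For small $\delta$, this forces first $|U(j)|\le C\delta$ and then $h(j)\ge c/\delta$. Hence the coordinates of $j$ are positive and comparable. By (13), $|j|\ge c/\delta$, so $\ln x(j)\ge c/\delta$.

Conversely, Lemma A.1 provides a state $j$ with $|U(j)|\le c_*\delta/2$ and $1/\delta\le j_1\le C/\delta$. For small $\delta$, it satisfies $u(j)\ge1-c_*\delta/2$ and $S/h(j)\le c_*\delta/2$. By Lemma 6.1(b) and (6), $j\in OPT$. Thus $\ln x^*\le C/\delta$. □

### 6.2 Other Order Statistics

Return to arbitrary $d$ and $\varphi_i$. Let $\mathcal B$ be a non-empty family of non-empty sets of stocks, and consider
$$f(j)=\Big(\max_{B\in\mathcal B}\min_{i\in B}x_i(j)-S\Big)_+ .$$
This includes calls on the maximum, the median and every other order statistic. A subscript $B$ will refer to the call on the minimum of the stocks in $B$, with $w_B$ extended by zeros.

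**Theorem 6.2.** *The value is finite if and only if $\rho_B\le1$ for all $B\in\mathcal B$. In that case, an optimal stopping time exists from every state if and only if no $B\in\mathcal B$ has both $\rho_B=1$ and $k_B\le3$.*

*Proof.* We have $\max_Bv_B\le v\le\sum_Bv_B$. With Theorem 4.1 this gives the first assertion. With (8) and Theorem 2.1(a) it gives the "if" part of the second.

Suppose now that $v$ is finite and that some $B$ has $\rho_B=1$ and $k_B\le3$. Then $v\ge h_B$. Let $\mathbb Q$ be the law of the whole walk tilted by $w_B$. If $w_{B'}\ne w_B$, the ratio $(h_{B'}/h_B)(J_t)$ evolves under $\mathbb Q$ by independent, identically distributed, non-constant factors of mean $\rho_{B'}\le1$. It therefore tends to zero almost surely.

Since $f<\max_{B'}h_{B'}$, the walk eventually has $f<h_B\le v$. So it visits $OPT$ only finitely often under $\mathbb Q$, and by the Markov property some state $j$ has $\mathbb Q_j(\tau^*=\infty)>0$. For any $\tau\ge\tau^*$ and every $n$,
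$$\mathbb E_j[\alpha^nv(J_n);\tau>n]\ge h_B(j)\,\mathbb Q_j(\tau^*=\infty)>0.$$
By Theorem 2.1(b), no stopping time is optimal from $j$. □

## 7 Conclusions

For the perpetual call on the minimum of geometric random walks, the strict growth inequality of [11] characterizes exercise for up to three stocks, and for no larger number. At the critical discount factor, the outcome is decided by the number of positive weights in the solution of one convex program. With a common step and a nondegenerate program, the same number determines the order of the lowest exercise price. We have not computed that order for degenerate programs, where Lemma 4.3 still applies, or for unequal steps beyond the case of Theorem 6.1.

## A Hitting estimates for unequal steps

We work under the hypotheses of Theorem 6.1, and all probabilities and expectations are taken under $\mathbb Q$. By (7), $U_t=U(J_t)$ is a driftless walk with steps bounded by $b=a_1+a_2$. Each coordinate of $J_t$ has positive drift. Put
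$$I=\{j\in E:|U(j)|\le b\},\qquad D_\eta=\{j\in E:|U(j)|\le\eta\}.$$

**Lemma A.1.** *For small $\eta$, distinct points of $D_\eta$ are at least $c/\eta$ apart. Every interval of length $C/\eta$ contains the first coordinate of a point of $D_\eta$ with even coordinates.*

*Proof.* The first claim follows from (13). For the second, let $\vartheta=a_1/a_2$. Dirichlet's theorem gives coprime $n_1,n_2$ with $1\le n_1\le N$ and $|n_1\vartheta-n_2|\le1/N$. By (13), $n_1\ge cN$.

Modulo one, any $n_1$ consecutive multiples of $\vartheta$ are within $1/N$ of $n_1$ distinct, equally spaced points. So one of them is within $C/N$ of an integer. Double the resulting pair of integers, and take $N$ to be a sufficiently large constant times $1/\eta$, rounded up. □

**Lemma A.2.** *From any state, the expected number of visits to $D_\delta$ up to time $n$ is at most $C(1+\delta\sqrt n)$. From $j\in D_\delta$, the expected number of visits to $D_\delta\setminus\{j\}$ up to time $n$ is at most $C\delta\sqrt n$.*

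*Proof.* Let $\beta=m/a_1>0$. The sum $\sum_{t\ge1}t^{-1/2}\exp(-c(z_1-t\beta)^2/t)$ is bounded uniformly in $z_1$. Indeed, the terms with $|z_1-t\beta|\ge t\beta/2$ decay geometrically, and the others have $t\asymp z_1$ and form a Gaussian sum. A displacement $z$ requires $t\ge|z|$, so (2) gives
$$\sum_{t\ge0}\mathbb Q_0(J_t=z)\le C(1+|z|)^{-1/2}.$$

By Lemma A.1, the points of $D_\delta$ lie along a line and are $c/\delta$ apart. At most one is closer than $c/(2\delta)$ to the starting state. It contributes at most $C$, and it is the starting state itself if that lies in $D_\delta$.

For $R\ge c/(2\delta)$, at most $C\delta R$ points are at distance between $R$ and $2R$. Together they contribute at most $C\delta\sqrt R$. Summing over dyadic $R\le n$ gives $C\delta\sqrt n$. □

**Lemma A.3.** *Let $\tau_I$ be the first entrance time into $I$. For small $\delta$, every $j$ and every stopping time $\tau$,*
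$$\mathbb E_j[\rho^{\tau_I}]\ge e^{-C\delta^2|U(j)|},\qquad\mathbb E_j[\rho^\tau u(J_\tau)]\le e^{-c\delta^2|U(j)|}.$$

*Proof.* By Taylor expansion, the equation $\rho\,\mathbb Ee^{\theta(U_1-U_0)}=1$ has one root of each sign, with $|\theta|\asymp\sqrt\varepsilon=\delta^2$. Suppose that $U(j)\ge0$, the other case being symmetric, and take the negative root. Then $\rho^te^{\theta U_t}$ is a positive martingale.

For small $\delta$ we have $u\le e^{\theta U}$, and optional stopping gives the second bound. The first is trivial for $j\in I$. Otherwise $U_t>0$ up to and including time $\tau_I$, so the stopped martingale is bounded and
$$e^{\theta U(j)}=\mathbb E_j[\rho^{\tau_I}e^{\theta U_{\tau_I}}]\le\mathbb E_j[\rho^{\tau_I}].\qquad\square$$

*Proof of Lemma 6.1.* Let $T_\delta=\inf\{t\ge1:J_t\in D_\delta\}$.

(a) First let $j\in I$. Put $n=\lceil C_0/\delta^2\rceil$, with $C_0$ a large constant, and consider $t\in[n/2,n]$ with $t\equiv j_1\pmod2$. By Lemma A.1, at least $c\delta\sqrt t$ even points of $D_\delta$ lie within $O(\sqrt t)$ of the mean of $J_t$. So (3) gives $\mathbb Q_j(J_t\in D_\delta)\ge c\delta/\sqrt t$.

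Summing over $t$, the expected number of visits to $D_\delta$ during $[1,n]$ is at least $c$. By Lemma A.2 and the strong Markov property, it is at most $C\,\mathbb Q_j(T_\delta\le n)$. Hence $\mathbb Q_j(T_\delta\le n)\ge2c_0$ for a constant $c_0>0$.

By Lemma 4.1(a), the expected number of returns to $I$ up to time $n$ is at most $C/\delta$. Markov's inequality then gives an integer $L\le C/\delta$ such that, with probability at least $c_0$, one of the first $L$ returns to $I$ lies in $D_\delta$. This holds uniformly in $j\in I$. So the number of returns to $I$ up to time $T_\delta$ has mean at most $L/c_0$.

One step from $I$ leads to a state with $|U|\le2b$. By Lemma A.3, the time $\Delta$ between successive visits to $I$ therefore satisfies $\mathbb E[1-\rho^\Delta]\le C\delta^2$, conditionally on the past. Summing as in (10) gives
$$1-\mathbb E_j[\rho^{T_\delta}]\le C\delta^2L/c_0\le C\delta.$$
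For general $j$, wait until $\tau_I$ and then until the next visit to $D_\delta$, where $u\ge e^{-\delta}$. Lemma A.3 and the last inequality give (a).

(b) Let $j\in D_\delta$. Because of its drift, the walk never returns to $j$ with a probability $2c_1>0$ that does not depend on $j$ or $\delta$. Put $n=\lfloor c_2/\delta^2\rfloor$. By Lemma A.2, we can fix $c_2$ so small that another point of $D_\delta$ is visited by time $n$ with probability at most $c_1/2$. By the central limit theorem, we can then fix $c_3>0$ so that $\mathbb Q_j(|U_n|<c_3/\delta)\le c_1/2$ for small $\delta$. Thus the event
$$F=\{T_\delta>n,\ |U_n|\ge c_3/\delta\}$$
has probability at least $c_1$.

Let $\tau\ge1$. On $F\cap\{\tau\le n\}$ we have $\rho^\tau u(J_\tau)\le e^{-w_0\delta}$. On $F\cap\{\tau>n\}$, Lemma A.3 bounds its conditional expectation at time $n$ by $e^{-cc_3\delta}$. Elsewhere it is at most one. Hence its expectation is at most $1-c_*\delta$ for a constant $c_*\in(0,1)$. □
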